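# Spot Checking Games on Street Grids: Logarithmic Bounds on the Price of Spite

Claude

*Autonomous unpublished manuscript*

**Abstract**

The price of spite of a spot-checking game compares the inspector's payoff under a Stackelberg strategy with the payoff under a Nash strategy, which is much easier to compute. For a distance-based toll and an inspector who maximizes total revenue, Borndörfer, Buwaya, Sagnol and Swarat bounded it by $\max(1,f/u)$. Here $f$ is the fare per kilometer and $u$ is the penalty per kilometer under uniform controls. We determine how far this bound can be improved on unit square grids with arbitrary traffic, when the fine is the same on all arcs and inspectors can be placed freely. If users switch between paying and evading at no cost, the worst price of spite among games with $f/u\le r$ lies between $\frac1{27}\ln r$ and $1+8\ln r$. If users cannot switch, the same bounds hold among games with at most $r$ arcs per inspector team. The upper bound follows from a maximal inequality. The lower bound comes from a recursive construction in which the Nash strategy is unique. Finally, we show that the geometry matters: on a grid graph with slightly perturbed arc lengths and a small fare, the price of spite can be linear in $f/u$.

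**Keywords** Game Theory; Stackelberg Equilibrium; Nash Equilibrium; Price of Spite; Inspection; Grid Networks; Maximal Function

## 1 Introduction

A road toll that is enforced by mobile inspectors creates a routing problem. Drivers can pay, risk a fine, or drive around the places where controls are frequent, and in the last case the operator earns nothing. Borndörfer, Buwaya, Sagnol and Swarat [1] introduced *spot-checking* (SC) games to model this situation, motivated by the German truck toll. They showed that an optimal Stackelberg strategy of the inspector is NP-hard to compute, whereas a Nash strategy solves a linear program. The ratio between the payoffs of the two strategies is the *price of spite*.

For distance-based tolls, [1, Theorem 6.7] bounds this ratio by $\max(1,f/u)$ when fares and fines count equally, and the tightness of the bound is raised there as a question. The bound ignores the shape of the network, and it deteriorates linearly as inspectors become scarce. Yet in the motorway experiments of [1], the Nash strategy is usually within a few percent of the optimum. One may therefore hope that a regular geometry keeps the price of spite bounded.

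In this paper, we settle this for the square grid, with the same fine on all arcs and no restriction on where inspectors are placed. The geometry improves the bound exponentially, but it does not make it constant. On the unit grid with free switching between paying and evading, the price of spite is at most $1+8\ln(f/u)$ for all demands, whenever $f\ge u$. This is a special case of Theorem 3.3, which also covers unequal blocks, switching costs, and objectives that give less weight to fines. Theorem 4.4 gives unit grids on which the price of spite is at least $\frac1{27}\ln(f/u)$, with $f/u$ arbitrarily large. That construction works for every switching cost, and for every fare of at most twice the basic driving cost.

Both results concern one quantity: the total detour that controls can cause while the load of evaders stays bounded. For the upper bound, we pull each route towards a shortest one by a random amount. This charges its detour to the Hardy–Littlewood maximal function [6] of the penalties. For the lower bound, we make the same checkpoints deflect traffic on many length scales at once, while no arc carries more than two deflected users. The construction is organized by the height function of a growing Young diagram, a device familiar from corner growth [10].

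The gap between Stackelberg and Nash strategies has been studied for security games by Korzhyk et al. [7], and for general and routing games by Letchford et al. [8]. The work closest to ours, apart from [1], is that of Correa et al. [5] on fare inspection in general networks. In a model where evaders are fined only once, they show that a related linear program gives a constant-factor approximation when fares can be chosen, and no such guarantee when fares are fixed. Logarithmic guarantees are also known for network pricing [2, 9] and for road pricing on grids [4]. Those results concern algorithms that set prices without a budget, and do not bound the quality of an equilibrium. Spreading routes over many scales is a known way to obtain logarithmic congestion on meshes, for example with constant stretch in [3]. Constant stretch is not enough here, because a detour that is small compared to the trip can exceed the entire revenue from that trip. We are not aware of an earlier bound on the price of spite that exploits the geometry of the network.

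Section 2 recalls the model. The upper and lower bounds are given in Sections 3 and 4. The recursive construction is in Appendix A, and the example with perturbed lengths is in Appendix B.

## 2 Preliminaries and Notation

We use the two-layer model of [1, Section 4.2], described directly on the physical network. Let $G=(V,E)$ be a strongly connected directed graph with arc lengths $l_e\ge1$. There is at least one commodity. Commodity $k$ consists of $\omega_k>0$ users who travel from $s_k$ to $d_k\ne s_k$, and $\ell_k$ denotes the distance from $s_k$ to $d_k$.

**Inspector's strategy** There are $\gamma\in\{1,\dots,|E|\}$ teams of inspectors. A strategy is a vector of control probabilities in
$$\mathcal Q=\Big\{\mathbf q\in[0,1]^E:\ \sum_e q_e=\gamma\Big\}.$$
The expected fine in the presence of a team is $\sigma>0$ on every arc. We write $t_e=\sigma q_e$ for the resulting *penalty* on $e$. Spreading the controls in proportion to length gives the penalty per kilometer
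$$u=\frac{\sigma\gamma}{\sum_e l_e}.$$

**Users' strategies** A *route* is a walk in $G$ in which every step is labelled as paid or evaded. With a basic cost $b>0$ and a fare $f>0$ per kilometer, a paid step on $e$ costs $(b+f)l_e$ and an evaded step costs $bl_e+t_e$. Each change of label between consecutive steps costs $\theta\in[0,\infty]$. For $\theta=\infty$ no change is possible, and we obtain the transit model of [1, Section 4.1] with fares $f\ell_k$.

A users' strategy $\mathbf p$ distributes each demand over finitely many routes. It is a best response, $\mathbf p\in BR(\mathbf q)$, if all these routes are *optimal*, that is, of minimum cost. We use the following quantities:

- $p_e$, the load of *evading* users on $e$;
- $\Phi(\mathbf p)$, the total fares, and $\Pi(\mathbf p,\mathbf q)=\sum_e p_et_e$, the total penalties;
- $\Delta(\mathbf p)$, the total detour, which is the distance driven minus $\mathfrak L:=\sum_k\omega_k\ell_k$;
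- $S(\mathbf p)$, the total number of label changes.

With the convention $\infty\cdot0=0$, the total loss of the users is
$$\Lambda(\mathbf p,\mathbf q)=b\mathfrak L+\Phi(\mathbf p)+\Pi(\mathbf p,\mathbf q)+b\Delta(\mathbf p)+\theta S(\mathbf p).\tag{1}$$

**Equilibria** The inspector's payoff is $I=\Phi+\alpha\Pi$, for a parameter $\alpha\in(0,1]$. A pair $(\mathbf p,\mathbf q)$ is a Nash equilibrium (NE) if $\mathbf p\in BR(\mathbf q)$ and $\mathbf q$ maximizes $\sum_e p_eq_e$ over $\mathcal Q$. We then call $\mathbf q$ a Nash strategy. Following [1], we set
$$H(\mathbf q)=\max_{\mathbf p\in BR(\mathbf q)}I(\mathbf p,\mathbf q),\qquad PoS=\frac{\max_{\mathbf q\in\mathcal Q}H(\mathbf q)}{\min_{\mathbf q\text{ Nash}}H(\mathbf q)}.$$
Theorem 6.7 of [1] states that $PoS\le\max(1,f/(\alpha u))$, provided that the uniform strategy $q_e=ul_e/\sigma$ belongs to $\mathcal Q$.

The next lemma is essentially the argument behind [1, Proposition 6.5]. Let $\lambda(\mathbf q)=\min_{\mathbf p}\Lambda(\mathbf p,\mathbf q)$.

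**Lemma 2.1.** *Let $(\mathbf p^*,\mathbf q^*)$ be a NE, and evaluate $\Phi,\Pi,\Delta,S$ at this pair. Then $\mathbf q^*$ maximizes $\lambda$ over $\mathcal Q$, and for all $\mathbf q\in\mathcal Q$,*
$$H(\mathbf q)\le\Phi+\Pi+b\Delta+\theta S,\qquad H(\mathbf q^*)\ge\alpha(\Phi+\Pi)>0.$$

*Proof.* We have $\lambda(\mathbf q)\le\Lambda(\mathbf p^*,\mathbf q)\le\Lambda(\mathbf p^*,\mathbf q^*)=\lambda(\mathbf q^*)$. For $\mathbf p\in BR(\mathbf q)$, Equation (1) gives
$$I(\mathbf p,\mathbf q)\le\lambda(\mathbf q)-b\mathfrak L\le\Lambda(\mathbf p^*,\mathbf q^*)-b\mathfrak L,$$
which is the first inequality. The second follows from $H(\mathbf q^*)\ge I(\mathbf p^*,\mathbf q^*)$. Finally, if $\Phi=0$ then some arc carries evaders, and the inspector's best response yields $\Pi>0$. □

**Notation** A *grid graph* has as vertices the integer points $(x,y)$ of a rectangle, and arcs in both directions between neighbors. The column index $x$ increases to the east, and the row index $y$ to the north. A *street grid* is a grid graph in which the length of a horizontal arc depends only on the two columns that it joins, and the length of a vertical arc only on the two rows. We assume that the lengths lie in $[1,\kappa]$. A *unit grid* has $\kappa=1$. We write $|\mathbf t|=\sum_e t_e$ and $\ln^+z=\max(0,\ln z)$.

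## 3 An Upper Bound for Street Grids

By Lemma 2.1, the main task is to bound the detour at a NE. We first do this for a single route, and then sum over all users.

### 3.1 Straightening a route

The vertical translates of an arc $e$, all with the same direction as $e$, form a finite sequence ordered by row. These sequences partition $E$. Let $M^v\mathbf t(e)$ be the largest average of $\mathbf t$ over an interval of this sequence that contains $e$. Define $M^h\mathbf t(e)$ in the same way with horizontal translates. Both values lie between $t_e$ and $\max_{e'}t_{e'}$.

In a street grid, the detour of a route $R$ is a sum $\Delta^v(R)+\Delta^h(R)$. Here $\Delta^v(R)$ is the total length of the vertical steps minus the vertical distance between the endpoints, and $\Delta^h(R)$ is defined analogously.

**Lemma 3.1.** *In a street grid, every optimal route $R$ satisfies*
$$b\,\Delta^v(R)\le2\sum_{e\text{ evaded on }R}\big(\kappa M^v\mathbf t(e)-t_e\big).$$
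*The same holds for $\Delta^h$ and $M^h$.*

*Proof.* By symmetry it suffices to treat $\Delta^v$. Let $R$ visit $(x_0,y_0),\dots,(x_L,y_L)$. After a reflection, we may assume $y_0\le y_L$. Define a reference row and an offset by
$$r_n=\min\big(y_L,\ \max_{i\le n}y_i\big),\qquad\delta_n=y_n-r_n.$$
Then $\delta_0=\delta_L=0$, and there are three kinds of steps.

- A *horizontal* step changes neither $r$ nor $\delta$.
- A *progress* step increases $r$ by one. It reaches a new highest row, which is at most $y_L$, so $\delta=0$ at both of its ends.
- Every other vertical step is a *surplus* step. It keeps $r$ fixed and changes $\delta$ by $\pm1$.

The progress steps cross each gap between the rows $y_0$ and $y_L$ exactly once. Hence the surplus steps have total length $\Delta^v(R)$.

We now shrink the offsets at random. Draw $\zeta$ uniformly from $[0,1/\kappa]$. Given $\zeta$, let $\xi_j$, for $j\in\mathbb Z\setminus\{0\}$, be independent Bernoulli variables with mean $\zeta$. Set $\varphi(0)=0$ and, for $j\ge1$,
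$$\varphi(j)=\xi_1+\dots+\xi_j,\qquad\varphi(-j)=-(\xi_{-1}+\dots+\xi_{-j}).$$
For $0\le i\le j$, the beta integral gives
$$\Pr\big[|\varphi(\pm j)|=i\big]\le\kappa\int_0^1\binom jiz^i(1-z)^{j-i}\,dz=\frac\kappa{j+1}.\tag{2}$$

Let $R'$ visit the vertices $(x_n,\,r_n+\varphi(\delta_n))$. They belong to the grid, because $r_n+\varphi(\delta_n)$ lies between $r_n$ and $y_n$. Each step of $R$ either becomes a vertical translate of itself, which keeps its label, or collapses to a vertex and is deleted. So $R'$ is a route with the same endpoints as $R$, and it has no more label changes than $R$.

Horizontal steps and progress steps keep their lengths. A surplus step on $e$ survives with probability $\mathbb E\zeta=1/(2\kappa)$, so its image has expected length at most $1/2\le l_e/2$. Therefore basic costs and fares together decrease by at least $b\Delta^v(R)/2$ in expectation.

It remains to bound the penalties. Consider an evaded step on $e$ that is horizontal at offset $\pm j$, or that is a surplus step between the offsets $\pm j$ and $\pm(j+1)$, where $j\ge0$. If it survives, it is moved by $j-|\varphi(\pm j)|$ rows towards the reference row. Its $j+1$ possible images form an interval of translates containing $e$. By (2), its expected penalty is at most $\kappa M^v\mathbf t(e)$. This bound also holds for a progress step, which does not move. Since $R$ is optimal,
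$$0\le\mathbb E\,\mathrm{cost}(R')-\mathrm{cost}(R)\le-\frac b2\Delta^v(R)+\sum_{e\text{ evaded on }R}\big(\kappa M^v\mathbf t(e)-t_e\big).\qquad\square$$

### 3.2 From detours to the price of spite

We need a form of the maximal theorem of Hardy and Littlewood [6]. We include the short classical proof to fix the constants.

**Lemma 3.2.** *Let $0\le t_e\le F$ for all $e$, with mean $\bar t=|\mathbf t|/|E|>0$. Then for $M\in\{M^v,M^h\}$,*
$$\sum_e\big(M\mathbf t(e)-t_e\big)\le2|\mathbf t|\ln(F/\bar t).$$

*Proof.* For $z>0$, the set $\{e:M\mathbf t(e)>z\}$ is a union of intervals on which $\mathbf t$ has average larger than $z$. In a minimal subfamily with the same union, no arc belongs to three intervals. So the set has at most $2|\mathbf t|/z$ elements. It is empty for $z\ge F$. Hence
$$\sum_eM\mathbf t(e)\le|E|\,\bar t+\int_{\bar t}^F\frac{2|\mathbf t|}z\,dz=|\mathbf t|+2|\mathbf t|\ln(F/\bar t).\qquad\square$$

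**Theorem 3.3.** *Consider a game of Section 2 on a street grid with lengths in $[1,\kappa]$. Let $F=\min(\sigma,\kappa f+2\theta)$. Let $\eta=2\theta/f$ if $\theta<\infty$, and $\eta=0$ if $\theta=\infty$. Then*
$$PoS\le\frac1\alpha\Big(1+\max\Big\{\eta,\ 8\kappa\ln^+\frac Fu+4(\kappa-1)\Big\}\Big).$$
*In particular, on a unit grid with $\alpha=1$,*
$$PoS\le1+8\ln^+\frac fu\quad\text{if }\theta=0,\qquad PoS\le1+8\ln\frac{|E|}\gamma\quad\text{if }\theta\in\{0,\infty\}.$$

*Proof.* Let $(\mathbf p,\mathbf q)$ be any NE. Let $\nu$ be the largest load $p_e$ among the arcs with $q_e<1$, and set $\nu=0$ if there is no such arc. Because $\mathbf q$ maximizes $\sum_ep_eq_e$, every arc with $q_e>0$ has $p_e\ge\nu$. Thus $\Pi\ge\nu|\mathbf t|$.

We claim that for $M\in\{M^v,M^h\}$,
$$\sum_ep_e\big(M\mathbf t(e)-t_e\big)\le2\,\Pi\,\ln^+(F/u).\tag{3}$$
The differences $M\mathbf t(e)-t_e$ are nonnegative, and they vanish where $q_e=1$. So the left-hand side is at most $\nu\sum_e(M\mathbf t(e)-t_e)$, which proves (3) if $\nu=0$.

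If $\nu>0$, every arc $e$ with $t_e>0$ is evaded on some optimal route. Paying for that step instead would add at most two label changes, so $t_e\le fl_e+2\theta$. Hence $t_e\le F$ for all $e$. Moreover, $\bar t=\sigma\gamma/|E|\ge u$. Now Lemma 3.2 and $\nu|\mathbf t|\le\Pi$ give (3).

Next, we sum Lemma 3.1 over all users and both directions. Writing $\kappa M\mathbf t-\mathbf t=\kappa(M\mathbf t-\mathbf t)+(\kappa-1)\mathbf t$ and using (3), we obtain
$$b\Delta\le\big(8\kappa\ln^+(F/u)+4(\kappa-1)\big)\,\Pi.$$
Every label change is adjacent to a paid step. Each paid step yields a fare of at least $f$ and is adjacent to at most two changes. So $\theta S\le\eta\Phi$, which also holds for $\theta=\infty$. Lemma 2.1 now gives the general bound. For the special cases, note that $\sigma/u=|E|/\gamma$ on a unit grid. □

**Remark 3.4.** A Nash strategy can be found by linear programming [1, Section 5.1]. Theorem 3.3 is therefore also a guarantee for a polynomial-time algorithm. The gain is asymptotic: $1+8\ln r$ is smaller than $r$ for $r\ge28$, whereas $f/u$ is at most $3.05$ in the motorway instances of [1].

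## 4 A Matching Lower Bound

The construction has two parts. Short trips force the Nash strategy onto a prescribed set of arcs. Long trips then avoid these arcs, although slightly weaker controls would keep them on course and collect much more.

### 4.1 Prescribing the Nash strategy

Consider a grid graph with lengths $l_e\ge1$, and assume $f\le2b$. Let $A$ be a set of arcs of length one, let $\gamma\in\{1,\dots,|A|\}$, and set $\sigma=f|A|/\gamma$. Denote by $\mathbf q^A\in\mathcal Q$ the strategy with penalty $f$ on $A$ and $0$ elsewhere.

For each arc of $A$, we create a *local* commodity of demand $3$ from its tail to its head. All other commodities have demand $1$ and are called *through* commodities.

**Lemma 4.1.** *Suppose that each through commodity has a route that is optimal against $\mathbf q^A$, avoids $A$, and evades on every step. Suppose also that these routes put a load of at most $2$ on every arc. Then $\mathbf q^A$ is the only Nash strategy. If, in addition, no optimal route of a through commodity yields any revenue under $\mathbf q^A$, then $H(\mathbf q^A)\le3f|A|$.*

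*Proof.* Against $\mathbf q^A$, a local user has cost $b+f$ on the direct arc. This is optimal, since every other walk has length at least $3$. Let the local users evade on their arcs, and let the through users take the given routes. The load is then $3$ on $A$ and at most $2$ elsewhere. Hence $\mathbf q^A$ is a best response, and we have a NE.

Now let $\mathbf q\in\mathcal Q$ be arbitrary, and set $\rho=\sum_{e\in A}\max(0,f-t_e)$. The budget gives $\sum_{e\notin A}t_e=\sum_{e\in A}(f-t_e)\le\rho$. Keep the same routes, but let each local user choose the cheaper of paying and evading. This shows that
$$\lambda(\mathbf q)\le\lambda(\mathbf q^A)-3\rho+2\rho.$$
By Lemma 2.1, a Nash strategy must have $\rho=0$. The budget then forces $\mathbf q=\mathbf q^A$.

For the last claim, a best-responding local user spends $b+f$ in total, of which at least $b$ is basic cost. So she yields at most $f$. □

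### 4.2 Patterns

The set $A$ and the through commodities come from the following combinatorial object.

**Definition 4.2 (pattern).** A *pattern* of radius $W$ with $T$ columns is defined on the unit grid with $T$ columns and rows $-W,\dots,W$. It consists of an integer *height* $h$ on the vertices, a set of eastbound arcs called *checkpoints*, and a family of paths with at least one arc each, such that:

- **(P1)** The height is $|y|$ in the first column and $2W-|y|$ in the last. It changes by $\pm1$ along each vertical arc. It increases by $2$ along each checkpoint, and is constant along every other eastbound arc.
- **(P2)** Each path ends in the row where it starts. It uses only eastbound arcs that are not checkpoints, and vertical arcs along which $h$ increases.
- **(P3)** Each arc lies on at most two paths, and no path visits row $-W$.

The *climb* $Z$ of the pattern is the sum, over all paths, of their numbers of vertical arcs.

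By (P1), row $y$ contains $W-|y|$ checkpoints, so there are $W^2$ in total. The next lemma says that the climb can be much larger than this number. Its proof is given in Appendix A.

**Lemma 4.3.** *For every integer $D\ge1$, there is a pattern of radius $W=(D+1)^D$ with $T\le4\cdot3^DW$ columns and climb $Z\ge DW^2/2$.*

### 4.3 The instance

**Theorem 4.4.** *Let $0<f\le2b$, $\theta\in[0,\infty]$ and $\alpha\in(0,1]$. For every integer $D\ge1$, there is a game on a unit grid that has a unique Nash strategy and satisfies*
$$\frac fu\le48\cdot3^D,\qquad PoS\ge\alpha\,\frac{D+12}{24}.$$
*In particular, $PoS\ge\frac\alpha{27}\ln(f/u)$. The grid has at most $48m\cdot3^D(D+1)^{2D}$ arcs, where $m=\lfloor2b/f\rfloor+1$. The game can be chosen with $\gamma=1$, or with $|E|/\gamma=f/u$.*

*Proof.* Note that $2b<mf\le4b$. Take the pattern of Lemma 4.3 and stretch it horizontally by the factor $m$. The result is a unit grid in which each former horizontal arc has become $m$ consecutive arcs. Stretch the paths accordingly, and interpolate $h$ linearly along the rows. Let $A$ consist of the $mW^2$ arcs that come from checkpoints. The height now increases by $2/m$ along the arcs of $A$ and is constant along the other eastbound arcs. It changes by at most $1$ along each vertical arc.

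We use the setting of Section 4.1, with any $\gamma\in\{1,\dots,|A|\}$. For each path of the pattern, there is one through commodity joining its endpoints. Since the grid has at most $mT$ columns and $3W$ rows,
$$\frac fu=\frac{|E|}{|A|}\le\frac{4\cdot mT\cdot3W}{mW^2}\le48\cdot3^D.$$
This also gives the bound on $|E|$. The choice $\gamma=|A|$ gives $|E|/\gamma=f/u$.

We consider two strategies. Both have $t_e\le f$ on all arcs, so a step on $e$ costs at least $b+t_e$, whatever its label. Define the potential $\psi(x,y)=b\,(x+h(x,y))$. The reduced cost of $e=(v,w)$ is $b+t_e-\psi(w)+\psi(v)$. It is

- equal to $t_e-2b/m$ on $A$, and to $t_e$ on the other eastbound arcs;
- at least $t_e$ on vertical arcs, with equality when $h$ increases by $1$;
- at least $2b$ on westbound arcs.

When all reduced costs are nonnegative, a route from $s$ to $d$ costs at least $\psi(d)-\psi(s)$. Equality holds if the route evades throughout and uses only arcs of reduced cost zero.

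*The Nash strategy.* Under $\mathbf q^A$, the reduced costs are nonnegative, and they are positive on $A$. By (P2), each path of the pattern has reduced cost zero, so evading along it is optimal. Every optimal route of the same commodity must attain the same bound. It therefore avoids $A$ and contains no paid step, and so it yields no revenue. By (P3) and Lemma 4.1, $\mathbf q^A$ is the only Nash strategy, and
$$H(\mathbf q^A)\le3fmW^2\le12\,bW^2.$$

*A better strategy.* Let $\mathbf q^\circ$ have penalty $2b/m$ on each arc of $A$, and the remaining $f-2b/m$ on the reverse of that arc. Then $\mathbf q^\circ\in\mathcal Q$. All reduced costs are nonnegative, and they vanish on every eastbound arc. Hence it is optimal for every user to drive straight east and evade.

A through user from $s$ to $d$ then incurs the penalty $b\,(h(d)-h(s))$. By (P2), this is $b$ times the number of vertical arcs on her path in the pattern. The local users incur $3\cdot(2b/m)\cdot mW^2=6bW^2$ in total. Thus
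$$H(\mathbf q^\circ)\ge\alpha\,(bZ+6bW^2)\ge\alpha\,bW^2\,(D+12)/2.$$
Dividing by $H(\mathbf q^A)$ gives the bound on $PoS$. Finally, $D+12\ge\log_3(f/u)$ and $24\ln3<27$. □

**Corollary 4.5.** *Consider the games of Section 2 on unit grids with $\alpha=1$, and let $r\ge1$. In each of the following two classes, the supremum of the price of spite lies between $\frac1{27}\ln r$ and $1+8\ln r$:*

1. *the games with $\theta=0$ and $f/u\le r$;*
2. *the games with $\theta=\infty$ and $|E|/\gamma\le r$.*

*For $\theta\in\{0,\infty\}$, the supremum over grids with at most $n$ arcs is $O(\log n)$ and $\Omega(\log n/\log\log n)$.*

*Proof.* The upper bounds follow from Theorem 3.3. For $r<144$, the lower bound is less than one and there is nothing to prove. Otherwise, apply Theorem 4.4 with $D=\lfloor\log_3(r/48)\rfloor$, which satisfies $D+12\ge\log_3r$. For the last statement, take $f=2b$ and the largest $D$ with $96\cdot3^D(D+1)^{2D}\le n$. □

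**Remark 4.6.** The lower bound does not depend on favorable tie-breaking. Multiply $h$ and the penalties of $\mathbf q^\circ$ on $A$ by $1-\varepsilon$, and move the difference to the reverse arcs. Then every vertical arc has a positive reduced cost, so evading on the straight route is the only best response. The payoff drops by the factor $1-\varepsilon$ only.

Lemma 3.1 uses the fact that translating part of a route does not make it longer. The next proposition, proved in Appendix B, shows that the grid topology alone is not enough.

**Proposition 4.7.** *Let $\varepsilon\in(0,1]$, $\theta\in[0,\infty]$ and $\alpha=1$, and let $n\ge1$ be an integer. There is a game on a grid graph with symmetric lengths in $[1,1+\varepsilon]$ and fare $f=b\varepsilon/n$ such that $f/u\le48n$ and $PoS\ge n/6$.*

## 5 Conclusion and Perspectives

We have determined the worst price of spite on unit grids up to a constant factor, for a uniform fine, freely placed inspectors, and the objective of total revenue. It is logarithmic in $f/u$ when switching is free. When switching is impossible, it is logarithmic in the number of arcs per team. So the linear bound of [1] can be improved exponentially on these networks, and no further.

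Several questions remain. In terms of the number of arcs alone, our bounds differ by a factor of order $\log\log n$. We have not determined the correct dependence on $\alpha$, on $\kappa$, or on a large finite switching cost. It would also be interesting to know which other networks admit a straightening argument like Lemma 3.1, and whether the upper bound extends to the patrol constraints of [1, Section 4.3].

## References

[1] R. Borndörfer, J. Buwaya, G. Sagnol, and E. Swarat, Network spot-checking games: Theory and application to toll enforcing in transportation networks, Networks 65 (2015), 312–328. Numbering as in ZIB-Report 14-07.

[2] P. Briest, M. Hoefer, and P. Krysta, Stackelberg network pricing games, Algorithmica 62 (2012), 733–753.

[3] C. Busch, M. Magdon-Ismail, and J. Xi, Optimal oblivious path selection on the mesh, IEEE Trans Comput 57 (2008), 660–671.

[4] A. Constantinescu, A. Turko, and R. Wattenhofer, Logarithmic approximation for road pricing on grids, arXiv:2502.11979, 2025.

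[5] J. Correa, T. Harks, V.J.C. Kreuzen, and J. Matuschke, Fare evasion in transit networks, Oper Res 65 (2017), 165–183. See also arXiv:1405.2826.

[6] G.H. Hardy and J.E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math 54 (1930), 81–116.

[7] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe, Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness, J Artif Intell Res 41 (2011), 297–327.

[8] J. Letchford, D. Korzhyk, and V. Conitzer, On the value of commitment, Auton Agent Multi-Ag 28 (2014), 986–1016.

[9] S. Roch, G. Savard, and P. Marcotte, An approximation algorithm for Stackelberg network pricing, Networks 46 (2005), 57–67.

[10] H. Rost, Non-equilibrium behaviour of a many particle process: Density profile and local equilibria, Z Wahrsch Verw Gebiete 58 (1981), 41–53.

## A Construction of the patterns

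This section proves Lemma 4.3. It helps to read the column index as time. The graph of $y\mapsto h(x,y)$ then grows from the lower boundary of a tilted square to its upper boundary. We cut this square into cells and fill most of them with smaller patterns, while new paths travel in the gaps between them.

**Cells** Let $B,W\ge1$ be integers. In the $(y,h)$-plane, the square $|y|\le h\le2BW-|y|$ is tiled by $B^2$ *cells* $(i,j)$ with $0\le i,j<B$. Cell $(i,j)$ is the tilted square with diagonals of length $2W$ and lowest vertex $\big((j-i)W,\ (i+j)W\big)$. We call $(j-i)W$ its *center row*.

A set $J$ of cells is *closed* if, together with $(i,j)$, it contains $(i-1,j)$ and $(i,j-1)$ whenever these exist. The *profile* of a closed set $J$ is the upper boundary of the union of its cells and the graph of $|y|$. It is a function of $y$ with slopes $\pm1$. Two facts follow directly from the tiling.

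- **(F1)** If adding a cell to $J$ gives a closed set, then the two lower sides of this cell lie on the profile of $J$. Adding the cell replaces them by its two upper sides and changes nothing else.
- **(F2)** The upper right side of $(i,j)$ has slope $-1$ and lies over the rows $(j-i)W\le y\le(j-i+1)W$. It belongs to the profile if $(i,j)\in J$ and $(i,j+1)\notin J$.

**The plain pattern** Tile the square $|y|\le h\le2W-|y|$ by $W^2$ cells with diagonals of length $2$. For $x=0,\dots,2W-1$, let $h(x,\cdot)$ be the profile of $\{(i,j):i+j<x\}$. Each cell $(i,j)$ gives a checkpoint in row $j-i$, from column $i+j$ to the next. With no paths, this is a pattern of radius $W$ with $2W$ columns, which we call *plain*. Any pattern can be padded to more columns by repeating the heights of its last column.

Suppose that the plain pattern has a checkpoint from $(x,y)$ to $(x+1,y)$. By parity, row $y+1$ has no checkpoint between these columns. By (F1), the *bypass*
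$$(x,y)\to(x,y+1)\to(x+1,y+1)\to(x+1,y)$$
has heights $x,\ x+1,\ x+1,\ x+2$. So it uses only arcs allowed by (P2).

For $a=1,\dots,W$, let the *$a$-th crossing* follow row $a$ from the first column to the last, and bypass each checkpoint in this way. The crossings stay in rows $1,\dots,W$, because row $W$ has no checkpoint. An eastbound arc in row $y$ is used at most by the crossings $y-1$ and $y$. A vertical arc between rows $y$ and $y+1$ is used at most by crossing $y$.

**Lemma A.1.** *Let $\mathcal P$ be a pattern of radius $W$ with $T\ge2W$ columns and climb $Z$, and let $B\ge2$ be an integer. Then there is a pattern of radius $BW$ with at most $3BT+4BW$ columns and climb at least $B(B-1)(Z+W^2)$.*

*Proof.* We first define the heights, then the paths, and finally check (P2) and (P3).

*Heights.* The new grid starts with an *opening section* of $(B-1)W$ columns, in which $h=|y|$. For each $r=0,\dots,3B-3$, there follow a *round $r$* of $T$ columns and a *shift section $r$* of $W$ columns. These parts have disjoint columns, and the arcs that join consecutive parts are not checkpoints. The number of columns is
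$$(B-1)W+(3B-2)(T+W)\le3BT+4BW.$$

Use the tiling by $B^2$ cells with diagonals $2W$. Call $(i,j)$ *active* in round $r$ if $i+2j=r$, and let $J_r=\{(i,j):i+2j<r\}$. The set $J_r$ is closed, and it remains closed when an active cell is added. An active cell has center row $(3j-r)W$, so the center rows of active cells differ by multiples of $3W$.

In round $r$, we place a pattern of radius $W$ around the center row of each active cell $(i,j)$, and add $(i+j)W$ to its heights. We use a copy of $\mathcal P$ if $i\ge1$, and the plain pattern padded to $T$ columns if $i=0$. In all other rows of round $r$, the height is the profile of $J_r$. In shift section $r$, it is the profile of $J_{r+1}$. By (F1) these definitions fit together. Since $J_{3B-2}$ contains all cells, (P1) holds.

*Paths.* We keep the paths of all $B(B-1)$ copies of $\mathcal P$. For each $j=1,\dots,B-1$, we add a *convoy* of $W$ paths $R_{j,1},\dots,R_{j,W}$. Each of these $(B-1)W$ paths is given its own column in the opening section. The path $R_{j,a}$ runs as follows.

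1. It starts in row $a$ of its column and goes north to row $jW+a$. It then goes east to the beginning of round $2j$.
2. In round $2j$, it passes the plain pattern of cell $(0,j)$ along the $a$-th crossing. It continues in row $jW+a$ through shift section $2j$.
3. For $r=2j+1,\dots,3j$, it traverses round $r$ in row $(3j-r+1)W+a$. In the $a$-th column of shift section $r$, it goes $W$ rows south. If $r<3j$, it continues east. If $r=3j$, it has reached row $a$ and ends.

*The convoys avoid the other active cells.* The checkpoints and paths of an active cell with center row $c$ lie in the rows $(c-W,\ c+W]$. This follows from (P1) and (P3) for $\mathcal P$, and from the description of the plain pattern.

In a round $r\le2j$, convoy $j$ is in the rows $(jW,\ (j+1)W]$. Any active cell $(i',j')\ne(0,j)$ has $j'<j$, so its checkpoints and paths lie in rows at most $jW$.

In a round $r$ with $2j<r\le3j$, put $c=(3j-r)W$. The convoy is in the rows $(c+W,\ c+2W]$, and all active cells have center rows in $c+3W\mathbb Z$. So the convoy lies in a gap between them.

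Thus the convoys use no checkpoint, and they share no arc with the paths of any copy of $\mathcal P$.

*Vertical arcs increase the height.* This is clear in step 1, and it was checked above for the crossings. In step 3, write $r=i+2j$ with $1\le i\le j$. The move south stays within the rows from $(j-i)W$ to $(j-i+2)W$. The cells $(i,j)$ and $(i-1,j)$ belong to $J_{r+1}$, whereas $(i,j+1)$ and $(i-1,j+1)$ do not. By (F2), the profile has slope $-1$ on these rows, so going south increases $h$. This proves (P2).

*Loads.* Different copies of $\mathcal P$ occupy different columns or different rows, so it remains to compare the convoy paths with each other. In the opening section, each has its own column for vertical arcs and its own row for horizontal arcs.

Convoy $j$ never rises above row $(j+1)W$. After the opening section and until the end of shift section $2j$, it stays above row $jW$. During that time it is therefore disjoint from all convoys with smaller index.

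Now consider round $r$ and shift section $r$. Each convoy $j$ with $2j<r\le3j$ stays in the rows $\big((3j-r)W,\ (3j-r+2)W\big]$. These ranges are disjoint for different $j$. Hence different convoys share no arc.

Within one convoy, each arc of the plain cell is used at most twice. Outside that cell, $R_{j,a}$ uses horizontal arcs only in rows congruent to $a$ modulo $W$, and vertical arcs only in its own columns. So every arc lies on at most two paths. No path visits row $-BW$, and (P3) follows.

*Climb.* The path $R_{j,a}$ has at least $2jW$ vertical arcs. The total climb is therefore at least
$$B(B-1)Z+\sum_{j=1}^{B-1}2jW^2=B(B-1)(Z+W^2).\qquad\square$$

*Proof of Lemma 4.3.* Set $B=D+1$. Start with the plain pattern of radius $1$, which has two columns and climb $0$, and apply Lemma A.1 $D$ times. After $d$ steps, the radius is $W_d=B^d$. With padding, we may take the number of columns to be $T_d=(4\cdot3^d-2)W_d$. Indeed, these numbers satisfy $T_0=2$, $T_d\ge2W_d$ and $T_{d+1}=3BT_d+4BW_d$.

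Let $Z_d$ be the climb after $d$ steps, and put $z_d=Z_d/W_d^2$. Then $z_0=0$ and $z_{d+1}\ge(1-1/B)(z_d+1)$. Hence
$$z_D\ge\sum_{i=1}^D\Big(1-\frac1B\Big)^i\ge\sum_{i=1}^D\Big(1-\frac iB\Big)=D-\frac{D(D+1)}{2B}=\frac D2.\qquad\square$$

## B A perturbed grid with linear price of spite

*Proof of Proposition 4.7.* Take the grid graph with columns $0,\dots,2n$ and rows $-n,\dots,0$. For $i=1,\dots,n$, let the *hook* $R_i$ go east from $(0,-i)$ to $(n+i,-i)$, and then north to $(n+i,0)$. The hooks are vertex-disjoint.

Choose numbers $\varepsilon>c_1>\dots>c_n>\varepsilon/2$. The first arc of $R_i$ has length $1+c_i$. The other arcs of the hooks, and the arcs along row $0$ and column $0$, have length $1$. Reverse arcs have the same lengths, and all remaining arcs have length $1+\varepsilon$.

We use the setting of Section 4.1 with $f=b\varepsilon/n$ and $\gamma=1$. The set $A$ consists of the first $n$ eastbound arcs of row $0$. Through commodity $i$ joins the endpoints of $R_i$. Since $\varepsilon\le1$,
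$$\frac fu=\frac{\sum_el_e}n\le\frac{2\cdot4(2n+1)(n+1)}n\le48n.$$

Commodity $i$ has a shortest walk of length $\ell_i=n+2i$, along column $0$ and row $0$, which uses all of $A$. For each $j\in\{1,\dots,i\}$, it also has a walk of length $\ell_i+c_j$ along column $0$, the hook $R_j$ and row $0$. Every other walk goes west, goes south, or uses an arc of length $1+\varepsilon$. It then has length at least $\ell_i+\varepsilon$.

Under $\mathbf q^A$, the shortest walk costs at least $b\ell_i+fn=b(\ell_i+\varepsilon)$. So the only optimal route of commodity $i$ is to evade along $R_i$, which yields no revenue. By Lemma 4.1, $\mathbf q^A$ is the only Nash strategy, and $H(\mathbf q^A)\le3fn$.

Now put the penalty $f/2$ on each arc of $A$ and on its reverse. Evading along the shortest walk costs $b(\ell_i+\varepsilon/2)$, which is less than the cost of any other route. Each of the $n$ through users then incurs the penalty $fn/2$. Therefore
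$$PoS\ge\frac{fn^2/2}{3fn}=\frac n6.\qquad\square$$
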